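# Wavelet analysis of aggregated conservative cascades: critical loads for identifiability and normality

Claude

*Autonomous unpublished manuscript*

Traffic on a network link is a sum of many connections, each of which may be modelled as a conservative cascade. We determine how much aggregation the cascade structure survives. We superpose $K=n^{\chi+o(1)}$ independent cascades of unit mass, with uniform starting times and with durations having a bounded density on $[2,4]$, and record the sum in $n$ bins of the unit interval. The generator is assumed to have a density that is bounded away from zero on some interval. Two critical loads $\frac12\le\chi_*<\chi^*<2$ are given explicitly in terms of the structure function. Below $\chi_*$, a wavelet estimator recovers the distribution of the generator, even when the empirical structure function of the aggregate is asymptotically linear. Above $\chi_*$, different generators produce traces that merge in total variation, so no method can recover it. The whole trace approaches the Gaussian law with the same mean and covariance in total variation if $K/n^{\chi^*}\to\infty$, and becomes singular to that law if $K/n^{\chi^*}\to0$.

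*Keywords:* aggregation; conservative cascade; consistency; generator; high-dimensional central limit theorem; multifractals; network traffic; structure function; total variation; wavelets

## 1. Introduction

An *aggregated cascade* is a sum of independent multiplicative cascades, each living on its own time interval. Its interest comes from data networks. Feldmann *et al.* (1998) found that the packets of a single connection are spread over time much as the mass of a *conservative cascade*, and that this structure is often still visible after all connections have been superposed. Resnick *et al.* (2003) developed the statistical theory for one such cascade on a known dyadic grid. They showed how wavelet coefficients estimate its *structure function* $\tau$, and hence the distribution of its *generator*; see Ossiander and Waymire (2000) for non-conservative cascades. What a link carries, however, is the aggregate, and the grids of its components are unknown.

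There are two views of what aggregation does. In the first, the aggregate inherits the multifractality of its components (Riedi and Willinger 2000; Maulik and Resnick 2003). In the second, which rests on measurements, a heavy load smooths out the small-scale structure (Cao *et al.* 2003; Zhang *et al.* 2003). At large time scales, the competition between load and scale is well understood (Mikosch *et al.* 2002; López-Oliveros and Resnick 2011). At small time scales, the closest work we know concerns a growing number of cascades laid end to end, each of them fully observed (Bacry *et al.* 2010; Ludeña and Soulier 2014), or scalar sums of random exponentials (Ben Arous *et al.* 2005). Neither says what can be learned from a superposition.

In this paper we answer that question for $K=n^{\chi+o(1)}$ connections observed in $n$ bins. The connections have equal volumes, random durations comparable to the observation window, and a common generator whose density is bounded away from zero on some interval. There are two transitions. The generator can be estimated consistently if $\chi<\chi_*$, and cannot be if $\chi>\chi_*$, where

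$$\chi_*=\inf_{q>2}\frac{\max\{2\tau(q)+q(1-\tau(2)),\ q/2\}}{q-2}.\tag{1.1}$$

The trace nevertheless remains detectably non-Gaussian until $K$ reaches the strictly larger order $n^{\chi^*}$, where

$$\chi^*=2+2\tau(3)-3\tau(2).\tag{1.2}$$

Beyond that order, no test distinguishes it from a Gaussian vector whose law depends on the generator only through $\tau(2)$. Thus each of the two views is right in its own range of loads, and a third regime lies between them.

The first term in the maximum in (1.1) corresponds to bursts of one connection that stand out above all the others. The second has a different origin. The dyadic grid of each connection leaves a spectral line in the *squared* wavelet coefficients of the aggregate. Because of these lines, the generator can be recovered whenever $\chi<\frac12$, however weak its intermittency.

The Gaussian transition is analogous to that of Wishart matrices (Jiang and Li 2015; Bubeck *et al.* 2016). General bounds such as those of Eldan *et al.* (2020) do not reach it. Their bound for bounded vectors is in Wasserstein distance and needs $K\gg n^2$, and their explicit entropy bounds need log-concavity. Our main step is to show that the aggregate contains a Gaussian convolution factor that is large in all $n$ directions at once.

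Several tools are borrowed. Detecting lines by squaring a signal is classical (Gardner 1991). So is the second moment method for Gaussian mixtures (Ingster and Suslina 2003). For splitting a smooth component off a distribution, see Bally and Caramellino (2016). For matching third moments by a law with a Gaussian component, see Zhilova (2020), and for a related use of thinning, Aronow and Lopatto (2026).

Section 2 describes the model and Section 3 states the two theorems. Sections 4 and 5 study wavelet coefficients and their spectral lines, and Section 6 constructs the estimator. Section 7 finds the Gaussian factor, which is used in Section 8 to prove non-identifiability and in Section 9 to prove normality. Section 10 lists what remains open.

## 2. The aggregate of conservative cascades

Let $\mathcal P$ be the compact space of laws on $[0,1]$ that are symmetric about $\frac12$, with the weak topology. Let $\mathcal G\subset\mathcal P$ consist of the laws having a density that is bounded away from zero on some interval. Unless we say otherwise, the generator $W$ has a law $G\in\mathcal G$.

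A node $v$ of the binary tree has depth $|v|$ and children $v0,v1$. We write $u\succeq v$ if $u$ is $v$ or a descendant of $v$. A *connection* is built from three independent ingredients:

- a starting time $S$, uniform on $[-4,1]$;
- a duration $T$, with a bounded density on $[2,4]$;
- independent copies $W_v$ of $W$.

Put $I_\emptyset=[S,S+T)$, and let $I_{v0},I_{v1}$ be the two halves of the cell $I_v$. The connection is the random probability measure $\mu$ on $I_\emptyset$ with

$$\mu(I_{v0})=W_v\,\mu(I_v),\qquad \mu(I_{v1})=(1-W_v)\,\mu(I_v).$$

The range of $S$ makes $\mu$ stationary within $[0,1]$. We call the connection *covering* if $I_\emptyset\supset[0,1)$. Given $T$, this has probability at least $\frac15$.

The *aggregate* is a sum $A=\mu_1+\dots+\mu_K$ of independent connections. We observe only the *trace*

$$A\big([k/n,(k+1)/n)\big),\qquad 0\le k<n=2^l.$$

Throughout, $l\to\infty$ and

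$$\log_nK\to\chi\in(0,\infty).\tag{2.1}$$

The law of the trace is $P_G$, and $N_G$ is the Gaussian law with the same mean and covariance. Total variation distance $\|\cdot\|_{TV}$ takes values in $[0,1]$. Constants $c,C>0$ do not depend on $l$, and inequalities are meant for large $l$.

## 3. Critical constants

The structure function is $\tau(q)=1+\log_2\mathrm EW^q$. We also use

$$m=\mathrm EW^2\in(\tfrac14,\tfrac12),\qquad b=\mathrm E(2W-1)^2=4m-1,\qquad H=-\tfrac12\log_2m,$$

$$\rho_q=\frac{\mathrm EW^q}{m^{q/2}},\qquad \psi(q)=\tau(q)+Hq=1+\log_2\rho_q.$$

In this notation (1.1) and (1.2) read

$$\chi_*=\inf_{q>2}\frac{\max\{2\psi(q),q/2\}}{q-2},\qquad 2^{\chi^*}=2\rho_3^2=\frac{2(1+3b)^2}{(1+b)^3}.$$

**Theorem 3.1.** *Consider the model of Section 2, with* (2.1).

(i) *There are estimators $\hat G_l$, depending only on the trace and on $K$, such that $\hat G_l\to G$ weakly in probability whenever $G\in\mathcal G$ and $\chi<\chi_*(G)$. In particular, $\tau(q)$ is then estimated consistently for every $q>0$.*

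(ii) *Let $G\in\mathcal G$ and $\chi>\chi_*(G)$. There are an integer $k$ and a neighbourhood $\mathcal U$ of $G$ such that*
$$\|P_G-P_{G'}\|_{TV}\to0$$
*for every $G'\in\mathcal G\cap\mathcal U$ with the same first $k$ moments as $G$. Such $G'\ne G$ exist, and no estimator is consistent at both $G$ and $G'$.*

**Theorem 3.2.** *In the same model, for every $G\in\mathcal G$,*
$$\|P_G-N_G\|_{TV}\to\begin{cases}0,&\text{if }K/n^{\chi^*}\to\infty,\\ 1,&\text{if }K/n^{\chi^*}\to0.\end{cases}$$

The order of the two constants is forced by the symmetry and boundedness of the generator.

**Proposition 3.1.** *We have*
$$1<\chi^*<2,\qquad \tfrac12+\log_2\rho_4<\chi^*,\qquad \psi(6)<2\chi^*.\tag{3.1}$$
*Consequently $\frac12\le\chi_*<\chi^*$.*

*Proof.* Jensen's inequality gives $\rho_3>1$. Also $\rho_3^2<2$, because $2(1+b)^3-(1+3b)^2=(1-b)^2(1+2b)$. Since $2W-1$ is symmetric and bounded by 1,
$$\rho_4\le\frac{1+7b}{(1+b)^2},\qquad \rho_6\le\frac{1+31b}{(1+b)^3}.$$
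The second claim follows from $(1+7b)(1+b)<\sqrt2(1+3b)^2$, which holds coefficient by coefficient. For the third, note that
$$2(1+3b)^4-(1+31b)(1+b)^3=1-10b+12b^2+122b^3+131b^4.$$
This is positive, since $\frac14+12b^2\ge3b$ and $\frac34+122b^3\ge7b$. The bound $\chi_*\ge\frac12$ is immediate, and taking $q=6$ gives $\chi_*<\chi^*$. □

Let $\phi(q)=\psi(q)-q\psi'(q)=1-\mathrm E(X_q\log_2X_q)$, where $X_q=W^q/\mathrm EW^q$. This function is strictly decreasing. It tends to $-\infty$, since $W$ has no atoms and so $X_q\to0$ almost surely while $\mathrm EX_q=1$. Its root is the critical order $q^*$ of Resnick *et al.* (2003). By Proposition 3.1, $\psi(3)/3<\psi(2)/2$. As $(\psi(q)/q)'=-\phi(q)/q^2$, it follows that

$$q^*>2.\tag{3.2}$$

For comparison with the usual wavelet estimator we also define
$$\chi_0=\inf_{q>2}\frac{2\psi(q)}{q-2}\le\chi_*.$$
Corollary 6.1 shows that the empirical structure function is asymptotically linear when $\chi>\chi_0$.

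*Example 1.* If $W$ is uniform, then $\chi_0=\chi_*\approx1.362$ and $\chi^*=\log_2(27/8)\approx1.755$.

*Example 2.* Let $W$ have a symmetric beta distribution whose shape parameter tends to infinity. Then $\psi(q)\to1$ for each $q$, so $\chi_0\to0$, $\chi_*\to\frac12$ and $\chi^*\to1$.

## 4. Wavelet coefficients

Let $\mathcal S$ be the space of functions that vanish outside $[0,1)$ and are constant on each bin. Observing the trace is the same as observing $A(f)=\int f\,\mathrm dA$ for all $f\in\mathcal S$. For one connection put
$$D_v=2W_v-1,\qquad a_v=m^{-|v|/2}\mu(I_v),\qquad Y_v=a_vD_v.$$
Then $\mathrm Ea_v^q=\rho_q^{|v|}$. When the nodes are listed by increasing depth, the $Y_v$ are martingale differences. Let $\bar f_v$ be the average of $f$ over $I_v$, and let $\Delta_vf=(\bar f_{v0}-\bar f_{v1})/2$. Telescoping gives

$$\mu(f)=\bar f_\emptyset+\sum_vm^{|v|/2}Y_v\,\Delta_vf.\tag{4.1}$$

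We use the overlapping Haar functions $f_k=1_{[k/n,(k+1)/n)}-1_{[(k-1)/n,k/n)}$, $1\le k<n$, and the normalized coefficients
$$x_k=m^{-l/2}\mu(f_k),\qquad d_k=m^{-l/2}A(f_k).$$
The first term of (4.1) contributes to at most four of the $x_k$, and at most 1 in modulus to each. Apart from this, $x_k=\sum_vc_v(k)Y_v$, with coefficients as follows. Put $r=l-|v|$ and $\ell=2^rT$, let $y_v/n$ be the left end of $I_v$, and let $\operatorname{tri}(y)=(1-|y|)_+$. Integration gives

$$c_v(k)=m^{-r/2}g_\ell(k-y_v),\qquad g_\ell(y)=\frac{\operatorname{tri}(y)-2\operatorname{tri}(y-\ell/2)+\operatorname{tri}(y-\ell)}{\ell}.\tag{4.2}$$

Equivalently, $g_\ell$ is the second difference, with unit step, of $\ell^{-1}(\min(y,\ell-y))_+$. In particular $|g_\ell|\le C\min(1,\ell^{-1})$.

**Lemma 4.1.**

(i) *If $I\subset[0,1]$ is an interval of length $2^{-j}$, then $\mathrm E\mu(I)^q\asymp(\mathrm EW^q)^j$ for each fixed $q>0$. Hence $\mathrm E|x_k|^q\le C\rho_q^l$.*

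(ii) *The matrix $\big(c_v(k)\rho_4^{(|v|-l)_+/4}\big)_{k,v}$ has operator norm at most $C$.*

(iii) *The vector $x$ is centred, and its covariance matrix has operator norm at most $C$. The variance $\mathrm Ex_k^2$ does not depend on $k$ and is at least $c$.*

*Proof.* (i) The interval meets at most two cells of depth $j$. For a covering connection it contains a cell of depth $j+3$.

(ii) In the block of columns of a given depth, each row and each column has boundedly many non-zero entries. They are bounded by $C(4m)^{-r/2}$ if $r\ge0$, and by $C(\mathrm EW^4)^{|r|/4}$ if $r<0$. These bounds are summable over $r$.

(iii) Stationarity, (ii) and the orthogonality of the $Y_v$ give everything but the lower bound. With probability at least $c$, the point $k/n$ lies within $1/(4n)$ of the midpoint of a cell $I_v$ of depth $l$. Then $\mathrm E(x_k^2\mid S,T)\ge b\,c_v(k)^2\ge c$. □

## 5. The associated periodogram

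For an interval of indices $J$ and a frequency $\omega\in\Omega=[\pi/4,\pi/2]$, define
$$h(x,x')=\sum_{k\in J}x_kx'_k\,\mathrm e^{\mathrm i\omega k},\qquad h(x)=h(x,x),\qquad \|x\|_J^2=\sum_{k\in J}x_k^2.$$
We show that a connection makes $h$ large at its own frequency $\pi/T$, but contributes little at a frequency chosen in advance.

Call $k$ *interior* to $v$ if $f_k$ vanishes outside $I_v$. For such $k$, and $j=|v|$,
$$\mathrm E(x_k^2\mid S,T,a_v)=a_v^2\sigma_j(k),\qquad \sigma_j(k)=b\sum_{u\succeq v}c_u(k)^2.$$
The sum over each depth is a periodization of $g_\ell^2$. Writing $\hat g(\xi)=\int g(y)\mathrm e^{-\mathrm i\xi y}\mathrm dy$, we obtain

$$\sigma_j(k)=\sum_{r\le l-j}\ \sum_{p\in\mathbb Z}\gamma_{r,p}\exp\Big\{\frac{2\pi\mathrm ip(k-nS)}{2^rT}\Big\},\qquad \gamma_{r,p}=\frac{b}{m^r\ell}\,\widehat{g_\ell^2}\Big(\frac{2\pi p}{\ell}\Big).\tag{5.1}$$

For $r\ge0$, both the integral of $g_\ell^2$ and the total mass of $|(g_\ell^2)''|$ are at most $C\ell^{-2}$. For $r<0$ they are at most $C\ell$ and $C/\ell$, respectively. So $|\gamma_{r,p}|$ is at most $C(8m)^{-r}\min(1,4^r/p^2)$ in the first case and $Cm^{|r|}\min(1,p^{-2})$ in the second. Therefore

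$$\sum_{r,p}\sup_T|\gamma_{r,p}|<\infty.\tag{5.2}$$

**Proposition 5.1.** *There are an integer $r_1$ and a set $\mathcal T$ with $P[T\in\mathcal T]>0$ such that the following holds. Suppose $T\in\mathcal T$, $I_v\subset[0,1]$, $|v|\le l-r_1$ and $|\omega-\pi/T|\le n^{-2}$. Let $J$ be the set of indices interior to $v$. Given $S$, $T$ and the weights of depth less than $|v|$, with probability at least $c$,*

$$c\,a_v^2|J|\le|h(x)|\le\|x\|_J^2\le Ca_v^2|J|.\tag{5.3}$$

*Proof.* The terms of (5.1) with frequency $-\pi/T$ are those with $r\ge1$ and $p=-2^{r-1}$. For these, the three triangles in (4.2) do not overlap. Hence
$$\sum_{r\ge1}\gamma_{r,-2^{r-1}}=\frac b{T^3}\,\widehat{\operatorname{tri}^2}\Big(\frac\pi T\Big)\Big(-\frac2{8m}+\sum_{r\ge2}\frac6{(8m)^r}\Big)=\frac b{T^3}\,\widehat{\operatorname{tri}^2}\Big(\frac\pi T\Big)\frac{1-2m}{m(8m-1)}.$$
This is at least $c$, because $\pi/T\le\pi/2$ and $m<\frac12$.

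If $T$ is irrational, no other frequency in (5.1) equals $-\pi/T$ modulo $2\pi$. By (5.2) and dominated convergence, $|J|^{-1}\big|\sum_{k\in J}\sigma_{|v|}(k)\mathrm e^{\mathrm i\pi k/T}\big|$ tends to the displayed sum as $l-|v|\to\infty$. The error has a bound depending only on $T$ and $l-|v|$. Moving the frequency by $n^{-2}$ changes this average by $O(1/n)$. We may thus choose $r_1$ and $\mathcal T$ so that $h(x)/(a_v^2|J|)$ has a conditional mean of modulus at least $c$.

On the other hand,
$$|h(x)|\le\|x\|_J^2\le C\sum_{u\succeq v,\ |u|=l}a_u^2\le Ca_v^2|J|\,M,$$
where $M$ is a copy of $2^{-i}\sum_{|u|=i}a_u^2$ with $i=l-|v|$. This mean-one martingale is uniformly integrable when $q^*>2$ (Resnick *et al.* 2003, Proposition 6.2), which holds by (3.2). Uniform integrability gives the lower bound in (5.3) with probability bounded away from zero. Markov's inequality gives the upper bound with probability as close to 1 as we wish. □

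**Proposition 5.2.** *For every fixed $J$ and $\omega\in\Omega$,*
$$|\mathrm Eh(x)|\le C,\qquad \mathrm E|h(x)|^2\le C|J|\rho_4^l.$$

*Proof.* The first bound holds because $\mathrm Ex_k^2$ is constant and $\omega\in\Omega$.

For the second, condition on $S$ and $T$. Dropping the first term of (4.1) changes $h(x)$ by $O(1)$ in $L_2$. What remains is $\sum_{u,u'}B_{uu'}Y_uY_{u'}$, where $B_{uu'}=h(c_u,c_{u'})$. The bounds below hold uniformly if the tree is cut at a finite depth, which justifies the rearrangements. By Lemma 4.1(ii),

$$\sum_{u,u'}|B_{uu'}|^2\rho_4^{(|u|+|u'|)/2}\le C|J|\rho_4^l.\tag{5.4}$$

The off-diagonal part is the martingale $2\sum_uY_uZ_u$, where $Z_u$ is the sum of $B_{uu'}Y_{u'}$ over nodes $u'$ listed before $u$. Its second moment is at most $4\sum_u\|Y_u\|_4^2\|Z_u\|_4^2$. By the inequalities of Burkholder and Minkowski, this is at most a constant times the left side of (5.4). The same bound holds for the martingale $\sum_uB_{uu}a_u^2(D_u^2-b)$.

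It remains to treat $b\sum_uB_{uu}a_u^2$. With $\beta_w=b\sum_{u\succeq w}B_{uu}$, it equals
$$\beta_\emptyset+\sum_w\big\{(a_{w0}^2-a_w^2)\beta_{w0}+(a_{w1}^2-a_w^2)\beta_{w1}\big\}.$$
This is again a martingale, and its second moment is at most $C\sum_w\rho_4^{|w|}|\beta_w|^2$.

At a depth $j>l$, at most $C|J|$ of the $\beta_w$ are non-zero, and each is $O(m^{j-l})$. Since $\rho_4m^2<1$, these depths contribute at most $C|J|\rho_4^l$.

At a depth $j\le l$, put $N=\min(|J|,2^{l-j+2})$. At most $C|J|/N$ of the $\beta_w$ are non-zero. Indices not interior to $w$ contribute $O(1)$ to $\beta_w$, so (5.1) gives
$$|\beta_w|\le C+C\sum_{r,p}|\gamma_{r,p}|\min\big\{N,\ \operatorname{dist}(\omega+2\pi p2^{-r}/T,\,2\pi\mathbb Z)^{-1}\big\}.$$
Now average over $T$. If $|2\pi p2^{-r}|\le1$, the distance is at least $\pi/4-\frac12$. Otherwise $2\pi p2^{-r}/T$ has, modulo $2\pi$, a density bounded uniformly in $r$ and $p$. In both cases the minimum has second moment at most $CN$. By (5.2), $\mathrm E\sum_{|w|=j}|\beta_w|^2\le C|J|$. Summing over $j\le l$ and using $\rho_4>1$ completes the proof. □

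## 6. Estimation: subcritical consistency

For $0\le t\le1$ define
$$\alpha(t)=\inf_{q\ge2}\frac2q\{\chi+t\psi(q)\},\qquad \bar\alpha(t)=\max_{t\le s\le1}\{\alpha(s)+1-s\},$$
$$\eta=\max\{\chi,\alpha(1)\},\qquad \Lambda(t)=\max\Big\{\eta+\frac{1-t}2,\ \bar\alpha(t)\Big\}.$$
The function $\alpha$ is continuous and concave. For $t>0$ the infimum is attained only at the root $q(t)>q^*$ of $\chi+t\phi(q)=0$, and $\alpha(t)=2t\psi'(q(t))$. The root is a smooth and strictly decreasing function of $t$. The next lemma shows that $\alpha(t)$ is the exponent of the largest $a_v^2$ at depth $tl$ among all connections.

**Lemma 6.1.** *Let $\epsilon>0$.*

(i) *$P[a_v^2>n^{\alpha(|v|/l)+\epsilon}\text{ for some }|v|\le l]=o(1/K)$.*

(ii) *If $j/l\to t\in(0,1]$, then $K\,P[\max_{|v|=j}a_v^2\ge n^{\alpha(t)-\epsilon}]\to\infty$.*

*Proof.* (i) Markov's inequality with exponent $q(j/l)$ bounds the contribution of depth $j\ge1$ by $n^{-\chi-\epsilon}$.

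(ii) Take $q\in(q^*,q(t))$ with $2t\psi'(q)>\alpha(t)-\epsilon/2$. Then $\phi(q)<0<\chi+t\phi(q)$. For small $\delta>0$, let $N$ count the nodes $v$ of depth $j$ such that
$$\big|\log_2a_u-|u|\psi'(q)\big|\le\delta j\quad\text{for all }u\preceq v.$$
Tilting by $a_v^q$ and using the law of large numbers gives $\mathrm EN\ge\frac122^{j\phi(q)-q\delta j}$.

Condition on the path to a counted node. By Markov's inequality, the expected number of counted nodes that leave this path at depth $i$ is at most $C2^{(j-i)\phi(q)+2q\delta j}$. Hence $\mathrm EN^2\le Cj2^{2q\delta j}\mathrm EN$, and
$$P[N>0]\ge cj^{-1}2^{j\phi(q)-3q\delta j}.$$
This proves the claim when $\delta$ is small. □

Let $\Omega_l$ consist of the points of $\Omega$ in $\pi/4+n^{-2}\mathbb Z$. For $0<t\le1$ put
$$Q_t=\max_{|J|\le n^{1-t}}\ \max_{\omega\in\Omega_l}\Big|\sum_{k\in J}d_k^2\,\mathrm e^{\mathrm i\omega k}\Big|.$$
Thus $Q_1=\max_kd_k^2$.

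**Proposition 6.1.** *In probability,*
$$\max\{\chi,\log_nQ_1\}\to\eta,\qquad \max\Big\{\eta+\frac{1-t}2,\ \log_nQ_t\Big\}\to\Lambda(t),\quad 0<t<1.$$

*Proof.* We first check that

$$\chi+\log_2\rho_4\le2\eta.\tag{6.1}$$

The function $g(r)=\chi+\log_2\rho_r-r\eta/2$ is convex. It satisfies $g(2)\le0$, and $g(q)\le-1$ at $q=q(1)$. If $q\ge4$, this gives $g(4)\le0$. If $q<4$, then $\eta\ge2/q$ and $g'\le H-\eta/2\le1-1/q$. So $g(4)\le4-q-4/q\le0$ in this case too.

*Upper bound.* Let $0<t\le1$ and $E_0=n^{\Lambda(t)+\epsilon}$, and note that $\Lambda(1)=\eta$. By Lemma 6.1(i), outside an event of probability $o(1/K)$, a connection satisfies $2^{l-|u|}a_u^2\le E_0$ whenever $tl\le|u|\le l$.

Fix $v$ of depth $\lceil tl\rceil$ and put $Z_i=2^{l-i}\sum_{u\succeq v,|u|=i}a_u^2$. Suppose the preceding bound holds at depth $i$. Given the masses at that depth, $Z_{i+1}$ is then a sum of independent terms in $[0,2E_0]$, with mean $Z_i$. By Bernstein's inequality,
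$$Z_{i+1}\le(1+l^{-1})Z_i+l^3E_0$$
except with probability $\mathrm e^{-cl^2}$. Iterating gives $Z_l\le Cl^4E_0$. If $|J|\le n^{1-t}$, the supports of the $f_k$, $k\in J$, meet at most three cells of depth $\lceil tl\rceil$. So, outside an event $F$ of probability $o(1/K)$,
$$\|x\|_J^2\le E_1:=n^{\Lambda(t)+2\epsilon}\quad\text{for all such }J.$$

We may therefore replace the vector $x^{(i)}$ of each connection by $\tilde x^{(i)}=x^{(i)}1_{F_i^c}$. Its mean $z=-\mathrm E(x1_F)$ satisfies $|z|^2\le CP(F)\le C/K$, by Lemma 4.1(iii). With $y^{(i)}=\tilde x^{(i)}-z$,
$$h\Big(\sum_i\tilde x^{(i)}\Big)=\sum_ih(\tilde x^{(i)})+\sum_{i\ne i'}h(y^{(i)},y^{(i')})+2(K-1)\sum_ih(y^{(i)},z)+K(K-1)h(z).$$
We claim that each of the four terms has $L_p$ norm at most $C_pE_1$, for every $p>2$. Note that $K|J|^{1/2}\le E_1$.

The last term is $O(K)$. The third is a centred sum with summands $O((KE_1)^{1/2})$ and variance $O(K^2)$. The first has summands bounded by $E_1$. By Proposition 5.2 and (6.1), its variance is at most $CK|J|\rho_4^l\le CE_1^2$, and its mean has modulus at most
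$$CK+K\{P(F)\,\mathrm E|h(x)|^2\}^{1/2}\le CE_1.$$
Rosenthal's inequality handles these two sums. The second term is a degenerate $U$-statistic. By Giné *et al.* (2000, Proposition 2.4 and Section 2.5), its $L_p$ norm is at most
$$C_p\Big\{K\big(\mathrm E|h(y^{(1)},y^{(2)})|^2\big)^{1/2}+\big(K\sup_y\mathrm E|h(y,y^{(1)})|^2\big)^{1/2}+\sup|h|\Big\},$$
with suprema over the range of the $y^{(i)}$. By Lemma 4.1(iii), this is at most $C_p\{K|J|^{1/2}+(KE_1)^{1/2}+E_1\}$, and the claim follows.

There are at most $n^4$ pairs $(J,\omega)$. Taking $p$ large gives $Q_t\le n^{\Lambda(t)+3\epsilon}$ with probability tending to 1.

*Lower bound.* Only two cases need an argument:

(a) $t<1$, and $\Lambda(t)=\alpha(s)+1-s>\eta+(1-t)/2$ for some $s\in[t,1)$;

(b) $s=t=1$ and $\alpha(1)>\chi$.

Put $j=\lceil sl\rceil+2$ in case (a) and $j=l-r_1$ in case (b). Call a connection *bright* if it has a cell $I_v\subset[0,1]$ of depth $j$ such that $a_v^2\ge n^{\alpha(s)-\epsilon}$ and (5.3) holds for some $\omega\in\Omega_l$. A covering connection has a cell $I_w\subset[0,1]$ of depth 3, and $P[a_w\ge1]>0$. Apply Lemma 6.1(ii) below $w$, and then Proposition 5.1. This shows that the probability $\pi_l$ of being bright satisfies $K\pi_l\to\infty$.

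Conditioning the first connection to be bright biases the unordered collection of connections by the number of bright ones. It therefore changes the law of the trace by at most $(K\pi_l)^{-1/2}$. So we may assume $d=x+d'$, where $x$ is bright and $d'$ comes from $K-1$ independent connections. Condition on the bright one, with its $v$, $J$ and $\omega$, and put
$$E_2=a_v^2|J|\ge cn^{\alpha(s)+1-s-\epsilon}.$$

In case (a), $|J|\le n^{1-t}$, and
$$\mathrm E|h(d')|^2\le C(K^2+K\rho_4^l)|J|\le n^{2\eta+1-t+o(1)},\qquad \mathrm E|h(x,d')|^2\le CKE_2.$$
Both are $o(E_2^2)$ if $\epsilon$ is small, so $Q_t\ge cE_2$ with probability tending to 1. In case (b), $|J|$ is bounded, $\|x\|_J^2\ge cE_2$, and $\mathrm E\|d'\|_J^2\le CK=o(E_2)$. The same conclusion follows. □

*Proof of Theorem 3.1(i).* A trace determines the traces at all coarser dyadic resolutions. First take resolution $2^j$, with $j=\min(l,\lfloor\log_4K\rfloor)$. Since $\rho_4<4$, Lyapunov's theorem applies to the first wavelet coefficient at this resolution. Hence
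$$\log_2A(f_1)^2=\log_2K-2Hj+O_p(1),$$
which gives a consistent estimator of $H$.

Next, $Q_t$ is $n^{2H}$ times an observable quantity. At resolution $2^{\lfloor tl\rfloor}$, the numbers $\chi$ and $\alpha(1)$ are replaced by $\chi/t$ and $\alpha(t)/t$. So Proposition 6.1 gives consistent estimators of all coordinates of
$$\Theta(G)=\big(H;\ \max\{\chi,\alpha(t)\},\ \Lambda(t):\ t\in\mathbb Q\cap(0,1)\big).$$

The same formulae define $\Theta$ on all of $\mathcal P$. Since
$$\frac2q\{\chi+t\psi(q)\}=\frac{2(\chi+t)}q+2t(H+\log_2\|W\|_q),$$
restricting the infimum in $\alpha$ to $q\le q_0$ changes it by at most $2(\chi+1)/q_0$. Thus $\Theta$ is continuous in $(G,\chi)$ for a product metric.

Let $\hat G_l$ minimize, to within $1/l$ over a countable dense subset of $\mathcal P$, the distance from $\Theta(\cdot)$ to the estimated coordinates, using $\log_nK$ for $\chi$. Then $\Theta(\hat G_l)\to\Theta(G)$ in probability. By compactness, it suffices to show that $G'\in\mathcal P$ and $\Theta(G')=\Theta(G)$ imply $G'=G$.

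We first show that $\alpha_{G'}=\alpha$ on an interval. This is clear if $\alpha(1)>\chi$, so assume $\eta=\chi$. The function $\frac2q\{\chi+s\psi(q)\}+\frac{1-s}2$ is affine in $s$ and convex in $1/q$. By the minimax theorem,
$$\max_{0\le s\le1}\Big\{\alpha(s)+\frac{1-s}2\Big\}=\inf_{q\ge2}\frac{2\chi+\max\{2\psi(q),q/2\}}q\ge\min_{0\le u\le1}\big[u\chi+\max\{(1-u)\chi_*,\tfrac12\}\big].$$
The right side exceeds $\chi$, because $\chi<\chi_*$. So a maximizer $s_0$ on the left is less than 1. By concavity, $\alpha(s)+1-s$ is strictly decreasing on $[s_0,1]$. For $t$ slightly larger than $s_0$ we therefore have
$$\Lambda(t)=\alpha(t)+1-t>\chi+(1-t)/2.$$
On this interval $\bar\alpha_{G'}=\Lambda$, which is strictly decreasing. Hence the maximum defining $\bar\alpha_{G'}(t)$ is attained at $s=t$, and $\alpha_{G'}(t)=\alpha(t)$.

Let $t$ be interior to an interval on which $\alpha_{G'}=\alpha$. The infimum defining $\alpha_{G'}(t)$ is attained at some $q'\in[2,\infty]$. The corresponding line supports the differentiable function $\alpha$ at $t$, so it is the tangent $s\mapsto2\{\chi+s\psi(q(t))\}/q(t)$. Comparing intercepts gives $q'=q(t)$, and comparing slopes gives $\psi_{G'}(q(t))=\psi(q(t))$. Since $H$ is the same for both laws, their structure functions agree on an interval. By analyticity they agree for all $q>0$. So $G$ and $G'$ have the same moments and are equal. □

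For $\chi_0<\chi<\chi_*$, the information used above is absent from the limiting empirical structure function.

**Corollary 6.1.** *If $\chi>\chi_0$, then for every $q>0$, in probability,*
$$\log_n\sum_{k\ \mathrm{odd}}\big|K^{-1/2}A(f_k)\big|^q\to1-Hq.$$

*Proof.* Some $p>2$ satisfies $\psi(p)<(p/2-1)\chi$. Thus $\alpha(1)<\chi$, and $\max_kd_k^2\le Kn^{o_p(1)}$ by Proposition 6.1. Lyapunov's condition also holds with exponent $p$. So the expected proportion of odd $k$ with $d_k^2<Kn^{-\epsilon}$ tends to zero. □

The left side is essentially the estimator $\hat\tau_1$ of Resnick *et al.* (2003), applied to the normalized aggregate. Its limit is the structure function of fractional Brownian motion with index $H$.

## 7. A Gaussian factor

In this section $\chi>\chi_*$. Choose $p>2$, $\chi'<\chi$ and $\delta>0$ such that

$$\max\{\psi(p),p/4\}+\chi<p(\chi'-\delta)/2.\tag{7.1}$$

We may take $\chi'$ as close to $\chi$ as we like. Condition (7.1) implies $\chi'>\frac12$ and $\rho_p^{2/(p-2)}\le2^{\chi'}$. Put
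$$\kappa=(1-\chi')_+<\tfrac12,\qquad V_j=n^{\chi'}2^{-\kappa(l-j)}.$$
Let $\Pi_j$ be the projection in $L_2(\mathbb R)$ onto the Haar functions of $[0,1)$ of depth $j$, and let $\Pi_{-1}$ be the projection onto $1_{[0,1)}$. The covariance of the Gaussian factor will be a multiple of
$$\Gamma(f)=\sum_{j=-1}^{l-1}w_j\|\Pi_jf\|^2,\qquad w_j=(2m)^jV_j,\qquad f\in\mathcal S.$$

It is convenient to end the tree at a depth $L=l+r_0$, with $r_0\ge2$ fixed below. A cell $I_v$ of depth $L$ has at most one bin boundary $t$ in its interior. For such a *leaf*, redefine
$$D_v=\frac{\mu(I_v\cap(-\infty,t))}{\mu(I_v)}-\frac{|I_v\cap(-\infty,t)|}{|I_v|},\qquad \Delta_vf=f(t-)-f(t+),$$
and set both to zero if there is no such $t$. Then (4.1) holds with the sum restricted to $|v|\le L$. Given $S$ and $T$, the $D_v$ are still independent, centred and bounded by 1.

**Lemma 7.1.** *If $r_0$ is large enough, then for all $f\in\mathcal S$,*

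$$V_0\bar f_\emptyset^2+\sum_{|v|\le L}m^{|v|}V_{|v|}(\Delta_vf)^2\le C\Gamma(f).\tag{7.2}$$

*For a covering connection, also*

$$\Gamma(f)\le C\sum_{|v|<L}m^{|v|}V_{|v|}(\Delta_vf)^2.\tag{7.3}$$

*Proof.* Let $\Pi'_j$ be the Haar projections of $I_\emptyset$. For $0\le j<L$,
$$\sum_{|v|=j}m^jV_j(\Delta_vf)^2=w_j\|\Pi_j'f\|^2/T.$$
We have $\|\Pi'_j\Pi_i\|\le C2^{-|i-j|/2}$. Indeed, a function in the range of the coarser projection is a step function, and only those finer Haar functions that straddle one of its jumps have a non-zero coefficient. The ratio $w_{j+1}/w_j=2^{1+\kappa}m$ lies strictly between $\frac12$ and 2. So, for some $\lambda<1$,
$$w_j^{1/2}\|\Pi'_jf\|\le C\sum_{i<l}\lambda^{|i-j|}w_i^{1/2}\|\Pi_if\|.$$
Hence $\sum_{j\ge-1}w_j\|\Pi_j'f\|^2\le C\Gamma(f)$, and the terms with $j\ge L$ add up to at most $C\lambda^{2r_0}\Gamma(f)$.

The squared jumps of $\Pi_if$ add up to at most $C2^i\|\Pi_if\|^2$, and $m^LV_L2^i\le C(2^\kappa m)^{l-i}w_i$. Since $2^\kappa m<1$, the leaves also contribute at most $C\Gamma(f)$. This proves (7.2).

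For a covering connection we may exchange the roles of the two grids, so $\Gamma(f)\le C\sum_jw_j\|\Pi_j'f\|^2$. If $r_0$ is large, the terms with $j\ge L$ can be absorbed on the left. Finally, $f$ vanishes on one of the two outer cells of depth 2. So $|\bar f_\emptyset|\le\sum_{|v|\le1}|\Delta_vf|$, and the term $j=-1$ can be removed. □

**Proposition 7.1.** *Fix $C_0>0$. The law of the trace of $\lfloor K/2\rfloor$ connections is within $o(1)$ in total variation of a law that has $N(0,C_0\Gamma)$ as a convolution factor.*

*Proof.* The density of $2W-1$ is bounded below near some point $z_0$. Its law is therefore a mixture in which one component, of weight $c/l$, is the law of $z_0+\xi/l$. Here $\xi$ is standard normal, conditioned on $|\xi|\le cl$.

For each connection choose a depth $j$ uniformly from $\{0,\dots,L-1\}$. *Mark* the nodes of that depth at which this component is selected. Let $\mu^u$ denote the normalized cascade below $u$, and put $\nu_v=(\mu^{v0}-\mu^{v1})/2$. Because each connection uses a single depth, the trace is an affine function of all the marked $D_v$ jointly. The coefficient of $D_v$ is $\mu(I_v)\nu_v$.

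Removing the conditioning on all the variables $\xi$ costs at most $CKn\,\mathrm e^{-cl^2}$ in total variation. Given everything else, the trace is then Gaussian, with covariance

$$l^{-2}\sum_{\text{connections}}\ \sum_{v\text{ marked}}m^{|v|}a_v^2\,\nu_v(f)^2.\tag{7.4}$$

It suffices to show that this form dominates $C_0\Gamma$ with probability tending to 1.

Let $|v|=j$. Applying (4.1) below $v0$ and $v1$, and then the Cauchy–Schwarz inequality, gives
$$\nu_v(f)^2\le R_v\sum_{u\succeq v}m^{|u|}V_{|u|}(\Delta_uf)^2,\qquad R_v=\frac1{m^jV_j}+\sum_{e=0,1}\ \sum_{u\succeq ve}\frac{\mu^{ve}(I_u)^2}{m^{|u|}V_{|u|}}.$$
With $\zeta_j=n^{\chi'}2^{j-l}$,
$$\mathrm ER_v\le Cm^{-j}\sum_{i=j}^L\frac{2^{i-j}}{V_i}\le\frac{C_1}{m^j\zeta_j}.$$
Call $v$ *regular* if $R_v\le2C_1/(m^j\zeta_j)$. For one connection define
$$M(f)=\sum_{v\text{ marked and regular}}m^j\min(a_v^2,\zeta_j)\,\nu_v(f)^2.$$
The subtrees involved are disjoint, so (7.2) gives $M\le C\Gamma$.

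We now bound $\mathrm EM$ from below. Regularity has probability at least $\frac12$ and is independent of $a_v$ and of the marks. It is unchanged by exchanging the two subtrees at any node strictly below $v$. Conditionally on regularity, the means of $\mu^{v0}$ and $\mu^{v1}$ are therefore still uniform. By Jensen's inequality,
$$\mathrm E\big(\nu_v(f)^2;\ v\text{ regular}\mid S,T\big)\ge\tfrac12(\Delta_vf)^2.$$
Under the probability $a_v^2\,\mathrm dP$, the mean of $a_v^{p-2}$ is $\rho_p^j$. So $a_v^2\le C2^{\chi'j}$ with probability at least $\frac12$ under this law, and
$$\mathrm E\min(a_v^2,\zeta_j)\ge c\min(1,\zeta_j2^{-\chi'j})\ge cV_jn^{-\chi'}.$$
Each node of depth less than $L$ is marked with probability at least $cl^{-2}$. By (7.3), $\mathrm EM\ge cl^{-2}n^{-\chi'}\Gamma$.

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite $n\times n$ matrices have norms at most $C$, and the mean of their sum is at least $\lambda I$. Then the sum is at least $\lambda I/2$, except with probability $n\mathrm e^{-\lambda/(8C)}$. Apply this to the forms $M$, in the inner product $\Gamma$, with $\lambda=cKl^{-2}n^{-\chi'}$. This grows like a positive power of $n$, so (7.4) dominates $C_0\Gamma$ with probability tending to 1. □

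A common factor lets us exchange summands one at a time. Suppose the $\lfloor K/2\rfloor$-fold convolutions of two laws $U$ and $U'$ are each within $o(1)$ of a law with convolution factor $Z$. Then

$$\|U^{*K}-U'^{*K}\|_{TV}\le K\,\|U*Z-U'*Z\|_{TV}+o(1).\tag{7.5}$$

Indeed, the first half of the summands supplies $Z$ while the second half is exchanged, and then the halves swap roles.

To bound the right side we need a truncation. Call $v$ *loud* if $a_v^2>\theta_{|v|}$, where $\theta_j=n^{\chi'-\delta}2^{-(l-j)/2}$. By Markov's inequality and (7.1), the expected number of loud nodes of a connection is at most

$$\Xi:=\sum_{j\le L}2^j\rho_p^j\,\theta_j^{-p/2}\le n^{-\chi-c}.\tag{7.6}$$

Consider a cascade started at any node $v$, with any given value of $a_v$. Put $Y_u^\dagger=0$ if the path from $v$ to $u$, including its ends, contains a loud node, and $Y_u^\dagger=Y_u$ otherwise.

**Lemma 7.2.** *Given $S$ and $T$, take two independent copies of this cascade, and let $R=\sum_{u\succeq v}Y_u^\dagger Y_u^{\dagger\prime}/V_{|u|}$. Then $\mathrm E\,\mathrm e^{\lambda R}\le2$ for all real $\lambda$ with $|\lambda|\le n^{\delta/2}$.*

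*Proof.* Put $r_u=\lambda a_ua_u'/V_{|u|}$ if neither copy has a loud node on the path to $u$, and $r_u=0$ otherwise. Then $\lambda R=\sum r_uD_uD_u'$. Let $\vartheta=2^{1-2\kappa}>1$. For $|u|=j$, conditionally on the weights of the strict ancestors of $u$,
$$\vartheta^{L-j}r_u^2\le Cn^{-\delta},\qquad r_{u0}^2+r_{u1}^2\le16r_u^2,\qquad \mathrm E(r_{u0}^2+r_{u1}^2)\le\vartheta r_u^2.$$
Let $N_j=3(L-j+1)\vartheta^{L-j}$. We show by backward induction that the conditional mean of $\exp(\sum_{w\succeq u}r_wD_wD_w')$ is at most $\exp(N_jr_u^2)$.

By the induction hypothesis, this mean is at most $\mathrm E\,\mathrm e^Z$, where
$$Z=r_uD_uD_u'+N_{j+1}(r_{u0}^2+r_{u1}^2).$$
The last term is absent for $j=L$. Since $|Z|\le1$, we have $\mathrm e^Z\le1+Z+Z^2$, and so
$$\mathrm E\,\mathrm e^Z\le1+\big(\vartheta N_{j+1}+2+512N_{j+1}^2r_u^2\big)r_u^2\le1+N_jr_u^2.$$
Here we used $512N_{j+1}^2r_u^2\le Cl^2n^{-\delta}\vartheta^{L-j}\le\vartheta^{L-j}$. Finally, $N_{|v|}r_v^2\le Cln^{-\delta}$. □

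## 8. Supercritical asymptotics: lack of identifiability

*Proof of Theorem 3.1(ii).* Let $\mathcal U$ be the open set of laws for which (7.1) holds. Choose $k\ge2$ with $k\delta/4>\chi+1$, and let $G'$ be as in the theorem. The two laws have the same $m$, hence the same $\Gamma$ and $L$, and Proposition 7.1 applies to both. By (7.5), it suffices to compare single connections, each with $N(0,C_0\Gamma)$ added, and to show that their distance is $o(1/K)$.

Condition on $S$ and $T$, and let $\xi_v$ be independent standard normal variables. If $C_0$ is large, (7.2) shows that $C_0\Gamma$ dominates the covariance of $f\mapsto\sum_vm^{|v|/2}V_{|v|}^{1/2}\xi_v\Delta_vf$. By (4.1), it is therefore enough to compare the two laws of
$$\big(V_{|v|}^{-1/2}Y_v+\xi_v\big)_{|v|\le L}.$$

We change the laws of the $D_v$ one at a time, in order of increasing depth. The two laws of each $D_v$ have the same first $k$ moments. For a leaf this holds because $D_v$ is a bounded limit of polynomials of degree at most one in each weight.

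Consider the step at $v$, and condition on all weights outside its subtree. For $u\succ v$, let $\bar a_u$ be the value of $a_u$ when the factor $W_v$ or $1-W_v$ is replaced by 1. Thus $a_u=\frac12(1\pm D_v)\bar a_u$. Let $F_v$ be the event that $a_v^2\le\theta_{|v|}$ and that $\bar a_u^2\le\theta_{|u|}$ for all $u\succ v$. It does not involve $D_v$.

Let $y(z)$ be the vector $(V_{|u|}^{-1/2}Y_u)_{u\succeq v}$ when $D_v=z$. It is affine in $z$. For complex $z$ define
$$\Phi(z)(\xi)=\mathrm E\Big[1_{F_v}\exp\Big\{\sum_{u\succeq v}\big(y_u(z)\xi_u-\tfrac12y_u(z)^2\big)\Big\}\Big],$$
where the expectation is over the $D_u$ with $u\succ v$. For real $z$, this is the density of the observations in the subtree, restricted to $F_v$, with respect to standard Gaussian measure. As a function with values in $L_2$ of that measure, $\Phi$ is entire. With primes denoting an independent copy,
$$\|\Phi(z)\|_2^2=\mathrm E\Big[1_{F_v}1_{F_v'}\exp\sum_uy_u(z)\overline{y_u'(z)}\Big].$$

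Let $|z|\le n^{\delta/4}$. On $F_v$, the term $u=v$ is at most $C|z|^2n^{-\delta}$. Each of the two subtrees contributes a factor of at most 2, by Lemma 7.2 applied to the $\bar a_u$ with $\lambda=|1\pm z|^2/4$. Hence $\|\Phi(z)\|_2\le C$ on this disc.

By Cauchy's estimates, $\Phi$ is within $Cn^{-k\delta/4}$ of its Taylor polynomial of degree $k$, uniformly on $[-1,1]$. That polynomial has the same mean under both laws of $D_v$. So the step at $v$ changes the law of the observations by at most $Cn^{-k\delta/4}+P(F_v^c)$.

There are $O(n)$ nodes, and each has at most $L$ strict ancestors. The total change is therefore at most
$$Cn^{1-k\delta/4}+Cl\,\Xi=o(1/K),$$
where $\Xi$ is computed with the larger of the two values of $\rho_p$.

To construct $G'\ne G$, choose a bounded non-zero function that is symmetric about $\frac12$, is supported where the density of $G$ is bounded below, and is orthogonal to all polynomials of degree at most $k$. Add a small multiple of it to the density. □

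## 9. Asymptotic normality of the trace

*Proof of Theorem 3.2 when $K/n^{\chi^*}\to\infty$.* Here $\chi\ge\chi^*>\max(1,\chi_*)$. Take $\chi'>1$ in (7.1), so that $V_j=V:=n^{\chi'}$ for all $j$. By (3.1), $\max(4,2\rho_4^2)<4^{\chi^*}$. We may therefore take $\chi'$ so close to $\chi$ that

$$l\max(4,2\rho_4^2)^lV^{-4}=o(K^{-2}).\tag{9.1}$$

Give $\mathcal S$ the inner product $\Gamma/V$, and identify linear functionals with vectors. Then $N(0,\Gamma)$ becomes $N(0,VI)$. By (4.1) and (7.2), the centred connection $X=\mu-\mathrm E\mu$ is the image of $(1,(Y_v)_{|v|\le L})$ under a linear map that depends on $S,T$ and has norm at most $C$. Together with (7.3), this shows that its covariance satisfies $cI\le\Sigma\le CI$.

Let $X^\dagger$ be the image of $(1,Y^\dagger)$, and let $X^\circ$ have law $N(0,\Sigma)$. The vector $X^\dagger$ is centred. By (7.6), replacing all $K$ copies of $X$ by $X^\dagger$ costs $o(1)$.

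Let $\xi$ be a standard Gaussian vector, and let $|\cdot|$ denote the Euclidean norm of a tensor. For random vectors $U$ and $U'$,

$$4\big\|\mathcal L(U+\sqrt s\,\xi)-\mathcal L(U'+\sqrt s\,\xi)\big\|_{TV}^2\le\sum_{r\ge1}\frac{|\mathrm EU^{\otimes r}-\mathrm EU'^{\otimes r}|^2}{r!\,s^r}.\tag{9.2}$$

The right side is the Hermite expansion of the squared $L_2$ distance between the two densities with respect to $N(0,sI)$. These densities are square integrable in all our applications. We estimate the terms in three groups.

*Second moments.* Given $S$ and $T$, the second moment matrices of $(1,Y)$ and $(1,Y^\dagger)$ are diagonal. Splitting according to the depth of a loud ancestor, their entries differ by at most
$$\sum_{j\le L}\rho_p^j\theta_j^{1-p/2}\le\Xi\max_j2^{-j}\theta_j\le\Xi Vn^{-1/2}.$$
Hence

$$V^{-2}|\mathrm EX^{\dagger\otimes2}-\Sigma|^2\le C\Xi^2=o(K^{-2}).\tag{9.3}$$

*Third moments.* A product of three of the $Y^\dagger$ has mean zero if some node occurs in it only once and is not an ancestor of another. The only other products are $Y_u^\dagger(Y_v^\dagger)^2$ with $u\preceq v$. Their means are at most $\mathrm E(a_ua_v^2)=\rho_3^{|u|}$ in modulus. Entries that involve the constant coordinate contribute $O(n)$ to the squared norm. Therefore

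$$|\mathrm EX^{\dagger\otimes3}|^2\le C\,2^l\rho_3^{2l}=Cn^{\chi^*}.\tag{9.4}$$

*Higher moments.* We claim that, for $U=X^\dagger$ and for $U=X^\circ$,

$$\sum_{r\ge4}\frac{4^r|\mathrm EU^{\otimes r}|^2}{r!\,V^r}=o(K^{-2}).\tag{9.5}$$

Let $R$ be as in Lemma 7.2, started at the root. By Jensen's inequality over $S$ and $T$,
$$V^{-r}|\mathrm EX^{\dagger\otimes r}|^2\le C^r\,\mathrm E(V^{-1}+R)^r.$$
So the sum for $X^\dagger$ is at most $C\mathrm E\{(V^{-1}+R)^4\mathrm e^{C|R|}\}$. By Lemma 7.2, the event $|R|>1$ contributes at most $C\exp(-cn^{\delta/2})$. The rest is at most $CV^{-4}+C\mathrm ER^4$.

There are at most $C2^j4^{l-j}$ pairs of nodes $u,w$ whose last common ancestor has depth $j$. For each, $\mathrm E(a_u^2a_w^2)\le C\rho_4^j$. Burkholder's inequality gives
$$\mathrm ER^4\le CV^{-4}\,\mathrm E\Big(\sum_ua_u^2a_u'^2\Big)^2\le CV^{-4}\sum_{j\le L}2^j4^{l-j}\rho_4^{2j},$$
which is $o(K^{-2})$ by (9.1).

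For $X^\circ$, an independent copy satisfies
$$\mathrm E\exp\big(n^{-1/2}\langle X^\circ,X^{\circ\prime}\rangle\big)=\det(I-\Sigma^2/n)^{-1/2}\le C.$$
Thus $|\mathrm EX^{\circ\otimes r}|^2/r!\le Cn^{r/2}$, and the sum is at most $Cn^2V^{-4}=o(K^{-2})$. This proves (9.5).

The factor $N(0,VI)$ is slightly too small to remove the third moment at the sharp threshold, so we pass through an intermediate law. Let $X^\sharp$ equal $2X^\dagger$ with probability $\frac18$, and $(4/7)^{1/2}X^\circ$ otherwise. It is centred and has the same third moments as $X^\dagger$. Its covariance is the average of the covariances of $X^\dagger$ and $X^\circ$.

Up to $o(1)$, sums of $\lfloor K/2\rfloor$ copies of $X^\sharp$, or of $X^\circ$, have the factor $N(0,cKI)$. By Proposition 7.1, sums of as many copies of $X^\dagger$ have the factor $N(0,VI)$, again up to $o(1)$.

Apply (7.5) and (9.2) to $X^\dagger$ and $X^\sharp$, with $s=V$. The term $r=3$ vanishes, so by (9.3) and (9.5) the two $K$-fold sums are at distance $o(1)$. Then apply them to $X^\sharp$ and $X^\circ$, with $s=cK\ge V$. Using (9.4) as well, we obtain
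$$\|P_G-N_G\|_{TV}\le C\,(n^{\chi^*}/K)^{1/2}+o(1).\qquad\square$$

*Proof of Theorem 3.2 when $K/n^{\chi^*}\to0$.* Passing to a coarser resolution increases $\chi$ and cannot increase total variation distance. By (3.1), we may therefore assume that $K=o(n^{\chi^*})$ and also

$$\chi>\tfrac12+\log_2\rho_4,\qquad 2\chi>\psi(6).\tag{9.6}$$

Group the bins into blocks of $2^r$ bins, with $r$ fixed. For the $k$th block put
$$u_k=m^{-l/2}\{\mu(\text{first bin of the block})-2^{-r}\mu(\text{block})\}.$$
By Lemma 4.1(i), the $L_3$ norm of the second term is at most $C(1+3b)^{-r/3}$ times that of the first. So $\mathrm Eu_k^3\ge c\rho_3^l$ if $r$ is large. Each $u_k$ is a fixed linear combination of the coefficients $x$ within its block. Hence $u$ is centred, $\mathrm E|u_k|^q\le C\rho_q^l$, and the covariance matrix of $u$ has bounded operator norm.

Let $Z_k$ be $K^{-1/2}$ times the sum of the $u_k$ over all connections. Our test statistic is
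$$U=\sum_k\big(Z_k^3-3Z_k\,\mathrm EZ_k^2\big).$$
Under $P_G$,
$$\mathrm EU\ge cn\rho_3^lK^{-1/2}=c\,n^{1/2}(n^{\chi^*}/K)^{1/2}.$$
Let $\kappa_{ij}$ be the joint cumulant of $i$ copies of $Z_k$ and $j$ copies of $Z_{k'}$. The diagram formula gives
$$\operatorname{var}U=\sum_{k,k'}\big(6\kappa_{11}^3+9\kappa_{11}\kappa_{22}+9\kappa_{21}\kappa_{12}+\kappa_{33}\big).$$
The covariance bound gives $\sum\kappa_{11}^2\le Cn$, and so $\sum|\kappa_{11}|\le Cn^{3/2}$. It also gives
$$\sum_{k'}\kappa_{21}^2=K^{-1}\sum_{k'}(\mathrm Eu_k^2u_{k'})^2\le C\,\mathrm Eu_k^4/K.$$
Finally, $|\kappa_{22}|\le C\rho_4^l/K$ and $|\kappa_{33}|\le C\rho_6^l/K^2$. By (9.6),
$$\operatorname{var}U\le C\big(n+n^{3/2}\rho_4^l/K+n^2\rho_6^l/K^2\big)\le Cn.$$
Under $N_G$, the statistic has mean zero and variance at most $Cn$. Chebyshev's inequality separates the two laws. □

## 10. Concluding remarks

The results show two ways in which an aggregate trace can mislead. For $\chi_0<\chi<\chi_*$, the empirical structure function looks monofractal although the whole generator can be recovered. For $\chi_*<\chi<\chi^*$, a Gaussian model is rejected with probability tending to 1, although the data cannot identify the generator that should replace it.

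We have not decided identifiability at $\chi=\chi_*$, nor found the limit of $\|P_G-N_G\|_{TV}$ when $K/n^{\chi^*}$ tends to a positive constant. The estimator of Section 6 was built to reach the threshold, and we claim no rate for it.

Our connections have equal volumes and comparable durations. Heavy tails in either, or an observation window much longer than a connection, would add further sources of large bursts and should move both constants. The spectral lines of Section 5 come from the dyadic construction. It would be interesting to know what replaces (1.1) for cascades built without a grid.
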